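# On extracting a complete random sample from nonmonotone incomplete data with smooth selection probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider iid vectors in $[0,1]^D$ whose coordinates are missing at random in arbitrary, possibly nonmonotone, patterns. A record is complete with conditional probability at least a known $\pi_{\min}>0$. The probability of pattern $s$ is an unknown function, in a known Hölder ball of order $\alpha_s$, of the $d_s$ coordinates that the pattern leaves observed. Put $\beta=\min_s\alpha_s/d_s$ and fix $0<r<\pi_{\min}$.

For $\beta>1/2$ we construct an online rule that retains a fraction $r$ of the records, all of them complete. Whatever the law of the data, the infinite retained sequence and an iid sample from that law have mutually absolutely continuous distributions, with a square-integrable density. Almost-sure results, exponential bounds (with half the exponent) and limit laws of symmetric statistics therefore pass from complete to incomplete data, in particular for density and regression estimators.

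For data laws of full support, the retained sequence can be made exactly iid if and only if $\beta>1$. For $\beta<1/2$, every rule with retention rate $r$ has a singular output under some model, and the minimax number of nearly iid observations obtainable from $n$ records has order $n^{2\beta}$.

**Keywords:** Incomplete data, nonmonotone missingness, empirical process, exact sampling, density, regression.

## 1 Introduction

Results for complete data are usually carried over to incomplete data one at a time. Mojirsheibani, Manley and Pouliot (2017) do this for a uniform exponential inequality, for maximum likelihood density estimation and for least squares regression. They allow one block of variables to be missing, and they weight the complete cases by the inverses of estimated selection probabilities. Their work raises a more general question. Can the theory of iid samples be carried over all at once, when the selection probabilities are unknown?

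We answer this for smooth selection probabilities and arbitrary patterns of missingness at random. Nonmonotone patterns are known to be difficult; see Robins and Gill (1997) and Gill, van der Laan and Robins (1997). For such patterns, Sun and Tchetgen Tchetgen (2018) develop inverse weighting under parametric selection models. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain Hellinger rates for likelihood-based density estimators. They need no smoothness of the selection probabilities, but they need a model for the density.

For a single pattern, Wang and Shah (2020) and Gu (2026) estimate a mean while modelling only the selection probability. Closest to our aim is the work of Thams et al. (2023). They transfer arbitrary tests to a shifted population, either by rejection sampling with known weights or by resampling $o(\sqrt n)$ observations with known or estimated weights.

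### 1.1 Notation and background tools

Let $(Z_i,R_i)$, $i\ge1$, be iid, where $Z_i\in[0,1]^D$ has law $P$ and $R_i\in\{0,\dots,M\}$. If $R_i=0$, all of $Z_i$ is seen. If $R_i=s\ge1$, only the subvector $x_s(Z_i)$, made of $d_s<D$ specified coordinates, is seen. The pattern and the visible coordinates form the $i$th *record*. The subvectors need not be nested. Missingness at random means that

$$\mathbb P\{R=s\mid Z=z\}=\pi_s(x_s(z)),\quad s\ge1,\qquad \pi_0(z):=1-\sum_{s=1}^M\pi_s(x_s(z)).\tag{1}$$

We call $\pi=(\pi_1,\dots,\pi_M)$ the *mechanism*.

Write $\mathcal N_1(\epsilon,\Psi,U_1^n)$ for the empirical $L_1$ covering number of a class $\Psi$ at the points $U_1,\dots,U_n$. Classes are assumed to be suitably measurable. The following is a typical complete-data result (Pollard 1984, Section II.5).

**Theorem 1** *Let $U_1,\dots,U_n$ be iid and let the members of $\Psi$ be bounded in absolute value by $B$. Then*
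$$\mathbb P\Big\{\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\psi(U_i)-\mathbb E\psi(U_1)\Big|>\epsilon\Big\}\le 8\,\mathbb E\mathcal N_1(\epsilon/8,\Psi,U_1^n)\,e^{-n\epsilon^2/(128B^2)}.$$

We also use three classical facts.

* Two countable product measures with equivalent factors are either equivalent or singular (Kakutani 1948).
* An event of an iid sequence that is invariant under finite permutations has probability 0 or 1 (Hewitt and Savage 1955).
* Let $J\subset(0,1)$ be a compact interval and let $f:J\to(0,1)$ be continuous. There is a procedure that tosses a coin of unknown bias $p\in J$ an almost surely finite number of times and returns a Bernoulli$(f(p))$ variable (Keane and O'Brien 1994).

### 1.2 The difficulty with unknown, nonmonotone selection

If $\pi_0$ were known, one could retain each complete case with probability $r/\pi_0(Z_i)$. This is rejection sampling (von Neumann 1951), and it gives an iid sample from $P$. There are two obstacles when $\pi_0$ is unknown.

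(i) Estimation errors accumulate along the sample. Independent observations with slightly wrong laws remain equivalent to an iid sequence only if their Hellinger errors are square summable. Even the parametric rate $i^{-1/2}$ fails this test.

(ii) Under nonmonotone missingness, $\pi_0$ may depend on every coordinate. Its argument is then unknown for every incomplete record. One cannot regress the indicator of completeness on that argument, or match records on it.

Some restriction is unavoidable, since without one even a mean cannot be estimated uniformly consistently (Robins and Ritov 1997).

### 1.3 Summary of main results

Assume that $\pi_0\ge\pi_{\min}>0$ and that each $\pi_s$ lies in a known Hölder ball of order $\alpha_s$. Put $\beta=\min_s\alpha_s/d_s$.

1. For $\beta>1/2$, an online rule retains complete cases at any prescribed rate $r<\pi_{\min}$, and its output is equivalent in law to an iid sequence. Nothing is assumed about $P$. A finite-sample form of this transfer holds for every $\beta$ (Theorem 2).

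2. For laws of full support, an exactly iid output at rate $r$ is possible if and only if $\beta>1$ (Theorem 3). For $\beta<1/2$, equivalence is impossible and the effective sample size has order $n^{2\beta}$ (Theorem 4).

3. If $\beta>1/2$ and all pattern probabilities are bounded away from zero, deleting a small fraction of the records turns a sufficiently accurate estimate of the mechanism into the true one, up to equivalence (Theorem 5).

4. Complete-data exponential bounds for density and regression estimators yield bounds for incomplete data, with the same rates when $\beta>1/2$ (Theorems 6 and 7).

Several ingredients have precedents. Rosenbaum (1984) removes an unknown logistic propensity score by conditioning on its sufficient statistic, and Barber and Janson (2022) condition on a randomly perturbed statistic. Bolsinova et al. (2022) use an observed-minus-simulated update whose stationary law is known exactly. The independence of our output from the state of the rule resembles Burke's (1956) theorem for queues. Densities built from a support function appear in Hardt and Talwar (2010), and multiscale online thinning appears in Dwivedi et al. (2019). The threshold $d/2$, and joint perturbation of the design and the selection probability, are familiar from Robins et al. (2009).

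The main new step is Lemma 2. It gives an update that uses only visible coordinates and has an explicit stationary law, under which the retention indicators are exactly iid.

## 2 Main results

For $\alpha>0$ put $q=\lceil\alpha\rceil-1$. Let $\|f\|_\alpha$ be the largest of the sup norms of the derivatives of $f$ of order at most $q$ and the $(\alpha-q)$-Hölder constants of those of order $q$. Thus $\alpha=1$ means Lipschitz. Let $\mathcal P$ be the class of mechanisms satisfying the following assumptions.

(A1) $\pi_0(z)\ge\pi_{\min}$ for all $z$, where $0<\pi_{\min}<1$.

(A2) $\|\pi_s\|_{\alpha_s}\le L$ for $s=1,\dots,M$, where $L\ge1$.

The functions $\pi_s$ may vanish. We assume that some $d_s$ is positive, and put
$$\beta=\min_{s:\,d_s>0}\frac{\alpha_s}{d_s},\qquad 
\kappa_n=\begin{cases}1,&\beta>1/2,\\ \log^3(en),&\beta=1/2,\\ n^{1-2\beta},&\beta<1/2.\end{cases}$$
Fix $0<r<\pi_{\min}$. Rules, and constants denoted $c,C,K$, may depend on $r$, the patterns and the constants in (A1)–(A2). They never depend on $(P,\pi)$.

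A *deletion rule* reads the records in order and may use independent randomization. At any time it may irrevocably retain complete cases that it has already read, each at most once. Let $Z_1^*,Z_2^*,\dots$ be the retained cases, and let $N_n$ be their number after $n$ records. The rule is *online* if it decides on record $i$ at time $i$. In that case $\zeta_i$ is the indicator that record $i$ is retained.

### 2.1 The deletion rule

The rule maintains a state $w=(w',(w_k)_{k\in\mathcal K})$, where $w'\in\mathbb R^{k_0}$ and $\mathcal K$ is countable. Let $\mathcal C\subset\mathbb R^{k_0}$ be compact and convex, and put $H(w')=\max_{c\in\mathcal C}\langle c,w'\rangle$. For a vector $\phi$ of the same shape as $w$, with finitely many nonzero entries, define
$$t(w,\phi)=\exp\Big\{H(w')-H(w'-\phi')+\sum_{k\in\mathcal K}\big(|w_k|-|w_k-\phi_k|\big)\Big\}.\tag{2}$$

Lemma 1 in the Appendix supplies the set $\mathcal C$, a small $\eta>0$, and known vectors $\phi_{i,s}(x)$ in which $\log(\pi_s+\eta)$ is linear at the data points. At step $i$ write
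$$\phi_s=\phi_{i,s}(x_s(Z_i)),\qquad t_s(w)=t(w,\phi_s),\qquad t_0(w)=1-\sum_{s=1}^Mt_s(w).$$
The lemma guarantees that $t_0(w)\ge r$ for every $w$.

The initial state $W_0$ has independent entries. They are standard normal in the first block and have density $\frac12e^{-|w|}$ otherwise. Each entry is generated when first needed. Record $i$ changes $w=W_{i-1}$ into $W_i$ as follows.

**(a) An incomplete record.** If $R_i=s\ge1$, replace $w$ by $w+\phi_s$ and delete the record.

**(b) A complete record.** If $R_i=0$, draw moves from the table below until one of them stops. The probability of a move is its weight at the current state divided by $1+M\eta$.

| Weight | Move |
|---|---|
| $t_s(w)$, for each $s\ge1$ | replace $w$ by $w-\phi_s$ and draw again |
| $\eta$, for each $s\ge1$ | replace $w$ by $w+\phi_s$, delete the record and stop |
| $t_0(w)-r$ | delete the record and stop |
| $r$ | retain the record and stop |

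Both steps use only visible coordinates. The expected number of moves is at most $(1+M\eta)/r$, and each move involves $O(\log(ei))$ entries of the state.

Let $\mathbb Q$ be the ideal law, under which the $Z_i$ are iid with law $P$ and the $\zeta_i$ are iid Bernoulli$(r)$, independent of the $Z_i$.

**Theorem 2** *Let $P$ be arbitrary and let $\pi\in\mathcal P$.*

*(i) For each $n$, the rule above, with its ingredients chosen for horizon $n$, has the following property. On the $\sigma$-field generated by $(Z_i,\zeta_i)_{i\le n}$, one has $\mathbb P\ll\mathbb Q$ and $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{2K_n}$, where $K_n=C\kappa_n$. Consequently every event $A$ in this $\sigma$-field satisfies*
$$\mathbb P(A)\le e^{K_n}\,\mathbb Q(A)^{1/2}.\tag{3}$$

*(ii) If $\beta>1/2$, one rule serves for all $n$, and these bounds hold for the infinite sequence $(Z_i,\zeta_i)_{i\ge1}$ with a constant $K$. The law of this sequence is equivalent to $\mathbb Q$. Moreover, for each $(P,\pi)$,*
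$$\sup_A|\mathbb P(A)-\mathbb Q(A)|\to0\quad\text{as }n\to\infty,\tag{4}$$
*where $A$ ranges over the events that are invariant under permutations of the first $n$ pairs.*

The proofs of Theorems 2–5 are given in the Appendix.

Thus, for $\beta>1/2$, we have $N_n/n\to r$ almost surely, and the law of $(Z_j^*)_{j\ge1}$ is equivalent to $P^\infty$. Every almost-sure theorem about iid samples holds for the retained cases, including laws of the iterated logarithm with their constants. By (4), symmetric statistics of the retained cases have the same limit laws as under $\mathbb Q$.

For an exponential bound, put $\nu(\psi)=\mathbb E\psi(Z)$ and $\nu_n^*(\psi)=(nr)^{-1}\sum_{i\le n}\zeta_i\psi(Z_i)$. Apply Theorem 1 under $\mathbb Q$ to the functions $\zeta\psi(z)/r$, and then use (3). For every $n\ge1$ and $\epsilon>0$,
$$\mathbb P\Big\{\sup_{\psi\in\Psi}|\nu_n^*(\psi)-\nu(\psi)|>\epsilon\Big\}\le e^{K_n}\big[8\,\mathbb E\mathcal N_1(r\epsilon/8,\Psi,Z_1^n)\big]^{1/2}e^{-nr^2\epsilon^2/(256B^2)}.\tag{5}$$

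### 2.2 Exact samples and the limits of deletion

With more smoothness, the remaining discrepancy can be removed entirely.

**Theorem 3** *The following are equivalent.*

*(i) $\beta>1$.*

*(ii) There is a deletion rule such that, for every $\pi\in\mathcal P$ and every $P$ with support $[0,1]^D$, one has $N_n/n\to r$ almost surely and $Z_1^*,Z_2^*,\dots$ are iid with law $P$.*

The rule in this theorem may delay its decisions on finitely many records.

For rough mechanisms we also consider procedures that do more than delete. Define
$$\Delta(n,m)=\inf_T\ \sup_{P,\ \pi\in\mathcal P}\|\mathrm{Law}(T)-P^m\|_{TV}.$$
Here $T$ ranges over all randomized maps from $n$ records to $m$ points of $[0,1]^D$, and total variation is the supremum over events.

**Theorem 4** *Suppose that $\beta<1/2$.*

*(i) If a deletion rule satisfies $N_n/n\to r$ almost surely for all $P$ and all $\pi\in\mathcal P$, then for some such pair the law of $(Z^*_j)_{j\ge1}$ is singular with respect to $P^\infty$.*

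*(ii) For $1\le m\le n$,*
$$1-3\exp(-cmn^{-2\beta})\le\Delta(n,m)\le C(mn^{-2\beta})^{1/2}.$$

*(iii) For large $n$, any online rule that satisfies (3) for all $A$, $P$ and $\pi\in\mathcal P$ must have $K_n\ge cn^{1-2\beta}$.*

The rules above discard all incomplete records, which can be wasteful. The next result keeps nearly all records and makes their mechanism known. Write $R_i^*=R_i$ if record $i$ is kept and $R_i^*=\dagger$ otherwise.

**Theorem 5** *Suppose that $\beta>1/2$, and let $\pi_*>0$ and $0<\epsilon<1$. There are $\delta>0$ and $K<\infty$, depending also on $\pi_*$ and $\epsilon$, with the following property. For every given mechanism $p$ of the form (1), there is an online rule for keeping records such that, whenever $\pi\in\mathcal P$ and*
$$\pi_s\ge\pi_*,\qquad\|\log(\pi_s/p_s)\|_\infty\le\delta\qquad(s\ge1),$$
*the conclusions of Theorem 2(ii) hold for $(Z_i,R_i^*)_{i\ge1}$ and every $P$. The ideal law is now that of iid data with law $P$ and mechanism $p$, from which records are deleted independently with probability $\epsilon$.*

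For instance, $p$ may be estimated from a discarded initial segment of the data. The theorem then applies conditionally on that segment, whenever the estimate is $\delta$-accurate.

### 2.3 Density estimation

In this subsection and the next, we use the rule of Theorem 2 and put $m=\lfloor rn/2\rfloor\ge1$. An estimator marked with a star is computed from $Z_1^*,\dots,Z_m^*$, and is arbitrary if $N_n<m$.

Let $g_0$ be the density of $Z$, or of any subvector of $Z$, and let $\rho_H$ be the Hellinger distance.

**Theorem 6** *Assume (A1)–(A2). Suppose that an estimator $\hat g_m$ based on $m$ complete iid observations satisfies*
$$P^m\{\rho_H^2(\hat g_m,g_0)>u\}\le c_1e^{-c_2mu}\quad\text{for all }u\ge u_m,\tag{6}$$
*with fixed $c_1,c_2>0$. Then, for $u\ge u_m$,*
$$\mathbb P\{\rho_H^2(\hat g_m^*,g_0)>u\}\le e^{K_n}\big(c_1^{1/2}e^{-c_2mu/2}+e^{-rn/16}\big).$$
*In particular, $\rho_H^2(\hat g_m^*,g_0)=O_{\mathbb P}(u_m+\kappa_n/n)$.*

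Bounds of the form (6) for maximum likelihood estimators are given in van de Geer (2000, Chapter 7).

PROOF OF THEOREM 6.

Under $\mathbb Q$, the retained cases are iid given the indicators, and Chernoff's bound gives $\mathbb Q\{N_n<m\}\le e^{-rn/8}$. By (3), for every Borel set $E$,
$$\mathbb P\{N_n<m\ \text{ or }\ (Z_1^*,\dots,Z_m^*)\in E\}\le e^{K_n}\big(P^m(E)^{1/2}+e^{-rn/16}\big).\tag{7}$$
Take $E$ to be the event in (6). The last assertion follows because $K_n=C\kappa_n=o(n)$. □

### 2.4 Regression function estimation

Write $Z=(U,Y)$ with $Y\in[0,1]$, and put $f_0(u)=\mathbb E(Y\mid U=u)$. The response and any of the covariates may be missing. Let $\mathcal F$ be a class of functions with values in $[0,1]$, and let $\hat f_m$ be a least squares estimator over $\mathcal F$. Write $\mathcal N_1(\epsilon,\mathcal F,m)$ for the largest covering number over $m$ points, and $\|\cdot\|$ for the $L_2(P)$ norm.

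**Theorem 7** *Assume (A1)–(A2) and $f_0\in\mathcal F$. For every $\epsilon>0$,*
$$\mathbb P\{\|\hat f_m^*-f_0\|^2>\epsilon\}\le e^{K_n}\Big(\big[14\,\mathcal N_1(\epsilon/80,\mathcal F,m)\big]^{1/2}e^{-m\epsilon/10272}+e^{-rn/16}\Big).$$

PROOF OF THEOREM 7.

Let $\mathcal E_m(f)$ be the empirical squared error of $f$ minus that of $f_0$. Theorem 11.4 of Györfi et al. (2002), with its three parameters equal to $\epsilon/2$, $\epsilon/2$ and $1/2$, gives
$$P^m\Big\{\exists f\in\mathcal F:\ \|f-f_0\|^2-\mathcal E_m(f)\ge\tfrac12\big(\epsilon+\|f-f_0\|^2\big)\Big\}\le14\,\mathcal N_1(\epsilon/80,\mathcal F,m)\,e^{-m\epsilon/5136}.$$
Since $\mathcal E_m(\hat f_m)\le0$, this event contains $\{\|\hat f_m-f_0\|^2>\epsilon\}$. Now apply (7). □

**Remarks.**

No rule can guarantee a retention rate above $\pi_{\min}$, because $\pi_0\equiv\pi_{\min}$ is allowed. At $\beta=1/2$ we do not decide whether equivalence is possible; there we have only $K_n=O(\log^3n)$. Our constants may be large, and we make no claim of variance efficiency.

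The proofs of Theorems 2 and 5 use only that $x_s$ is a known measurable map into $[0,1]^{d_s}$ whose value is visible under pattern $s$. They therefore cover data in general spaces and coarsenings other than the loss of coordinates. They also allow $d_s$ to count only those variables on which $\pi_s$ is known to depend.

## 3 Examples

The following examples illustrate the thresholds analytically.

**Example A.** *[Two variables, either of which may be missing.]* Let $Z=(U,Y)$. Suppose that $Y$ alone is missing with probability $\pi_1(U)$, and $U$ alone with probability $\pi_2(Y)$. Assume (A1).

If both functions are Lipschitz, then $\beta=1$. By (4), a permutation test of independence applied to the retained cases is asymptotically valid, with no smoothness assumption on $P$. By Theorem 3, however, no rule produces an exactly iid sample at rate $r$.

If both functions have Hölder order greater than one and $P$ has full support, such a rule exists. The same test, applied to a fixed number of retained cases, is then valid in finite samples.

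**Example B.** *[One missing block.]* Let $Z=(X,V)$, where $X\in[0,1]^d$ is always seen and the selection probability is Lipschitz and bounded away from zero. This is the setting of the kernel method of Mojirsheibani et al. (2017). With bandwidth $h$, their argument is informative when $\epsilon\gtrsim h$ and $nh^d\epsilon^2\gtrsim\log n$. It therefore controls deviations of order $(\log n/n)^{1/(d+2)}$.

Here $\beta=1/d$. If the covering numbers of $\Psi$ are polynomial in $1/\epsilon$, then (5) controls deviations of order $\{(\kappa_n+\log n)/n\}^{1/2}$. This is $n^{-1/2}$ up to logarithms for $d\le2$, and $n^{-1/d}$ for $d\ge3$. The vector $X$ need not have a density.

## 4 Appendix

The proofs rest on four lemmas, which we state first and prove last.

**Lemma 1** *Fix a horizon $n$, with $n=\infty$ and $\kappa_\infty=1$ if $\beta>1/2$. There are $\eta,\delta>0$ and a compact convex set $\mathcal C\subset\mathbb R^{k_0}$, all independent of $n$, together with numbers $\tau_k\in(0,1/2]$ and vectors $\phi_{i,s}(x)$ having $O(\log(ei))$ nonzero entries, with the following properties. None of these objects depends on $\pi$.*

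*(i) For all $w,z,i$, one has $\sum_{s\ge1} t(w,\phi_{i,s}(x_s(z)))\le1-r$.*

*(ii) One has $\sum_k\tau_k^2\le C\kappa_n$. If $\beta>1$, then $\sum_k\tau_k<\infty$.*

*(iii) For every $\pi\in\mathcal P$ and every sequence $(z_i)$ within the horizon, there is $\theta=(\theta',(\theta_k))$ such that*
$$e^{\langle\theta,\phi_{i,s}(x_s(z_i))\rangle}=\pi_s(x_s(z_i))+\eta,\qquad\theta'+[-\delta,\delta]^{k_0}\subset\mathcal C,\qquad|\theta_k|<\tau_k.\tag{8}$$
*Each entry of $\theta$ is continuous in $\pi\in\mathcal P$ for the sup norm. An entry either does not depend on $(z_i)$, or is used only by one $\phi_{i,s}$ and depends on the sequence only through $x_s(z_i)$, measurably.*

For such a $\theta$,
$$\delta\|w'\|_1\le H(w')-\langle\theta',w'\rangle\le\mathrm{diam}(\mathcal C)\,\|w'\|_2.\tag{9}$$
Let $\mu_\theta$ be the product law under which $w'$ has density proportional to $\exp\{\langle\theta',w'\rangle-H(w')\}$ and $w_k$ has density $v_{\theta_k}$, where
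$$v_a(w)=\tfrac12(1-a^2)e^{aw-|w|}.$$

**Lemma 2** *Condition on $(Z_j)=(z_j)$ and let $\theta$ satisfy (8). If $W_{i-1}$ has law $\mu_\theta$ and is independent of $R_i$, then $(W_i,\zeta_i)$ has law $\mu_\theta\otimes\mathrm{Bernoulli}(r)$.*

**Lemma 3** *Suppose that $\beta>1/2$ and that $f:\mathcal P\to(0,1)$ is continuous. There is a procedure that, for every $\pi\in\mathcal P$ and every $P$ of full support, reads almost surely finitely many records and returns a Bernoulli$(f(\pi))$ variable. It can be chosen measurably in $f$.*

For the lower bounds, choose a pattern $s$ attaining $\beta$. Write $d=d_s$, $\alpha=\alpha_s$, $X=x_s(Z)$ and $Z=(X,V)$. Given $g\in C^\alpha([0,1]^d)$, put $\pi_s=1/(1+e^g)$ and give the other incomplete patterns probability zero. Under $P_g$, let $X$ have density $(1+e^g)/c_g$, where $c_g=\int(1+e^g)$, and let $V$ be independent and uniform.

These mechanisms belong to $\mathcal P$ for all $g$ in a small closed $C^\alpha$-ball $\mathcal B_0$ around a sufficiently large constant. A *selection* is a randomized procedure that takes $n$ records and either returns $m$ of their complete cases or fails.

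**Lemma 4** *For each ball $\mathcal B\subset\mathcal B_0$, with center $h$, there is $c>0$ such that the following hold for $1\le m\le n$.*

*(i) For every selection there is $g\in\mathcal B$ under which its output is at total variation distance at least $1-3\exp(-cmn^{-2\beta})$ from $P_g^m$. The same quantity is a lower bound for $\Delta(n,m)$.*

*(ii) Suppose that, under every $g\in\mathcal B$, the law of the output restricted to success is at most $P_g^m$. Then the success probability under $h$ is at most $\exp(-cmn^{-\beta})+e^{-cm}$.*

PROOF OF THEOREM 2.

Let $\mu$ be the actual law of $W_0$. Define $\widetilde{\mathbb Q}$ by giving $W_0$ the conditional law $\mu_\theta$ given $(Z_i)$, and changing nothing else. By Lemma 2 and induction, conditionally on $(Z_i)$, the vector $(W_i,\zeta_1,\dots,\zeta_i)$ has law $\mu_\theta\otimes\mathrm{Bernoulli}(r)^i$. Hence the pairs $(Z_i,\zeta_i)$ have law $\mathbb Q$ under $\widetilde{\mathbb Q}$.

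It remains to compare $\mu$ with $\mu_\theta$. By (9), the ratio of the standard normal density to the first-block density of $\mu_\theta$ is positive and bounded by a constant $e^{K_0}$. For the other entries,
$$\int\frac{v_0^2}{v_a}=(1-a^2)^{-2}\le e^{8a^2/3}\qquad(|a|\le1/2).$$
The partial products of the likelihood ratios thus form an $L_2(\mu_\theta)$-bounded martingale. Therefore $\mu\ll\mu_\theta$, and Kakutani's theorem gives equivalence. By Lemma 1(ii), the density $\Lambda=d\mu/d\mu_\theta$ satisfies
$$\int\Lambda^2d\mu_\theta\le\exp\Big\{K_0+\frac83\sum_k\tau_k^2\Big\}\le e^{2K_n}.$$

Now $d\mathbb P/d\widetilde{\mathbb Q}=\Lambda(W_0)$. Its conditional expectation $\bar\Lambda$ given the pairs $(Z_i,\zeta_i)$ is $d\mathbb P/d\mathbb Q$. It is almost surely positive and satisfies the same second-moment bound. The Cauchy–Schwarz inequality gives (3). When $\beta>1/2$, all of this applies with $n=\infty$.

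Finally, let $\mathcal G_n$ be the $\sigma$-field of the events in (4). The reverse martingale theorem and the Hewitt–Savage law give $\mathbb E_{\mathbb Q}(\bar\Lambda\mid\mathcal G_n)\to1$ in $L_1(\mathbb Q)$. This proves (4). □

PROOF OF THEOREM 3.

Suppose that $\beta>1$. We run the rule of Section 2.1 on *main* records. When an entry of $W_0$ is first needed, we draw it from the corresponding factor of $\mu_\theta$, using fresh *auxiliary* records that are never retained. By Lemma 1(iii), the relevant part of $\theta$ is at that moment a known continuous function of $\pi$.

For the first block, propose $w'$ from the density proportional to $e^{-\delta\|w'\|_1}$. Accept it with probability
$$\tfrac12\exp\{\langle\theta',w'\rangle-H(w')+\delta\|w'\|_1\}.$$
By (9), this is a continuous function of $\pi$ with values in $(0,1/2]$, so Lemma 3 supplies the required coin. Repeating until acceptance gives the correct law in finite time.

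For $k\in\mathcal K$, put $\ell_k(w)=\frac12(1-\tau_k^2)e^{-(1+\tau_k)|w|}$. Then $v_{\theta_k}>\ell_k$ and $\int\ell_k=1-\tau_k$. With probability $1-\tau_k$, draw from $\ell_k/(1-\tau_k)$, which needs no data. Otherwise propose from the density proportional to $e^{-|w|/2}$ until acceptance, with acceptance probability
$$\big(v_{\theta_k}(w)-\ell_k(w)\big)e^{|w|/2}\in(0,1/2].$$
Lemma 3 applies again, and the resulting mixture has density $v_{\theta_k}$.

The role of each record is fixed before it is read. The construction therefore has the same law as one with an iid stream of main records and a separate independent stream for each factor of $\mu_\theta$. Given the main vectors $(Z_i)$, the state $W_0$ then has law $\mu_\theta$ and is independent of their patterns. By Lemma 2, the main pairs $(Z_i,\zeta_i)$ have exactly the law $\mathbb Q$, so the retained cases are iid.

Since $\sum_k\tau_k<\infty$, the Borel–Cantelli lemma shows that only finitely many entries need data. The total number of auxiliary records is thus finite, and $N_n/n\to r$.

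Conversely, suppose that (ii) holds and $\beta\le1$. Put $m=\lfloor rn/2\rfloor$. Return the first $m$ retained cases if $N_n\ge m$, and fail otherwise. Lemma 4(ii) applies and gives $\limsup_n\mathbb P\{N_n\ge m\}\le e^{-cr/2}<1$ under $h$. This contradicts $N_n/n\to r$. □

PROOF OF THEOREM 4.

*Part (i).* Put $m_n=\lfloor rn/2\rfloor$. Consider the selection that returns the first $m_n$ retained cases if $N_n\ge m_n$ and fails otherwise. Let $D_n(g)$ be the distance of its output from $P_g^{m_n}$. The function $D_n$ is continuous on $\mathcal B_0$, because the laws of the input and the target are continuous in total variation.

Suppose that the retained sequence is never singular with respect to $P_g^\infty$. The failure probability tends to zero, so $\limsup_nD_n(g)<1$ for every $g$. The closed sets
$$\{g\in\mathcal B_0:\ D_n(g)\le1-1/j\ \text{ for all }n\ge j\},\qquad j\ge1,$$
then cover $\mathcal B_0$. By Baire's theorem, one of them contains a ball $\mathcal B$. But Lemma 4(i) gives $\sup_{g\in\mathcal B}D_n(g)\to1$, a contradiction.

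*Part (ii).* The lower bound is in Lemma 4(i). For the upper bound we may assume $m\le m_n$, after enlarging $C$. Use the rule of Theorem 2. Form $\lfloor m_n/m\rfloor$ disjoint blocks of size $m$ among the first $m_n$ retained cases, and return one chosen uniformly at random.

For the analysis only, pad the retained cases with independent draws from $P$ when $N_n<m_n$. This event has probability at most $e^{K_n-rn/16}\le Cn^{-1/2}$. Under $\mathbb Q$ the padded vector has law $P^{m_n}$. By Theorem 2(i) and Jensen's inequality, its actual Kullback–Leibler divergence from $P^{m_n}$ is at most $2K_n$.

Divergence from a product law is at least the sum of the divergences of the blocks. By convexity, the random block therefore has divergence at most $4K_nm/m_n$ from $P^m$. Pinsker's inequality gives the bound.

*Part (iii).* Use the selection from part (i). Under $\mathbb Q$, its output is within $e^{-rn/8}$ of $P^{m_n}$. Lemma 4(i) thus gives a model and an event $A$ with $\mathbb P(A)\ge1-\delta_n$ and $\mathbb Q(A)\le\delta_n$, where
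$$\delta_n=3\exp(-cm_nn^{-2\beta})+e^{-rn/8}.$$
Then (3) forces $e^{K_n}\ge(1-\delta_n)\delta_n^{-1/2}$. □

PROOF OF THEOREM 5.

Repeat the construction in the proof of Lemma 1 with $\eta=0$ and a small $\delta$. This is possible because $\log\pi_s$ now has bounded Hölder norm. Replace $\mathcal C$ by the box whose $(s,I)$ side is $[\log p_s(x_I)-2\delta,\log p_s(x_I)+2\delta]$. Then (8) and (9) still hold.

On each initial cube, $\log\pi_s$ oscillates by at most $\delta$, so $\log p_s$ oscillates by at most $3\delta$. From (2), $|\log(t_s/p_s)|\le6\delta$ for $s\ge1$. Also
$$t_0\ge p_0-(e^{6\delta}-1),\qquad p_0\ge\pi_{\min}-(e^\delta-1).$$
For small $\delta$ we therefore have $t_s\ge(1-\epsilon)p_s>0$ for every $s\ge0$.

Update the state as in Section 2.1 with $r=\eta=0$, ignoring the instructions to delete. Then keep the record with probability $(1-\epsilon)p_{R_i}/t_{R_i}(W_i)$, which involves only visible coordinates.

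If $W_{i-1}\sim\mu_\theta$, identities (10) and (12) below give $\mathbb E[f(W_i);R_i=s]=\int ft_s\,d\mu_\theta$ for all $s\ge0$. Hence $W_i\sim\mu_\theta$ and
$$\mathbb E[f(W_i);R_i^*=s]=(1-\epsilon)p_s\int f\,d\mu_\theta.$$
This replaces Lemma 2, and the proof of Theorem 2 applies unchanged. □

PROOF OF LEMMA 1.

Choose $\eta,\delta>0$ with $e^{3\delta}(1-\pi_{\min}+M\eta)\le1-r$. The functions $h_s=\log(\pi_s+\eta)$ take values in $[\log\eta,0]$ and have uniformly bounded Hölder norms.

*Expansion.* Fix $s$ with $d_s>0$ and drop that subscript. For a dyadic cube $I$ of side $2^{-j}$ and center $x_I$, let $T_I$ be the Taylor polynomial of $h$ at $x_I$, of degree $q=\lceil\alpha\rceil-1$. Then $|h-T_I|\le C2^{-j\alpha}$ on $I$. For multi-indices $|a|\le q$ put
$$m_{I,a}(x)=\{2^j(x-x_I)\}^a\,\mathbb I\{x\in I\}.$$
These functions are bounded by one. Let $\Gamma$ be the number of multi-indices.

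Fix an initial level $j_0$. At that level, expand $T_I-h(x_I)$ on $I$ as $\sum_ac_{I,a}m_{I,a}$, so that $|c_{I,a}|<C2^{-j_0}$. At a level $j>j_0$, expand in the same way the difference between $T_I$ and the polynomial of its parent cube. Equivalence of norms on polynomials gives $|c_{I,a}|<C2^{-j\alpha}$. These constants do not depend on $j_0$.

With $J_i=\max(j_0,\lceil d^{-1}\log_2i\rceil)$, telescoping gives
$$h(x)=h(x_{I(x)})+\sum_{j=j_0}^{J_i}\ \sum_{I\text{ of level }j}\ \sum_ac_{I,a}m_{I,a}(x)+\rho_i(x),\qquad|\rho_i|<C2^{-J_i\alpha},$$
where $I(x)$ is the initial cube containing $x$.

*Entries.* Put $a_j=1/\{(j+1)(j+2)\}$. If $\alpha>d/2$, put $b_j=0$. Otherwise let $b_j$ be proportional to $2^{j(d-2\alpha)/3}$ on $j_0\le j\le J_n$, with sum one. Set $\omega_j=\delta(a_j+b_j)/(4\Gamma)$. Pattern $s$ uses the following entries, restricted to the levels and records within the horizon.

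| Index | Entry of $\phi_{i,s}(x)$ | Entry of $\theta$ |
|---|---|---|
| $(s,I)$, with $I$ initial | $\mathbb I\{x\in I\}$ | $h(x_I)$ |
| $(s,I,a)$, with $I$ of level $j\ge j_0$ | $\omega_jm_{I,a}(x)\,\mathbb I\{j\le J_i\}$ | $c_{I,a}/\omega_j$ |
| $(s,l)$, with $l\ge1$ | $(\delta/2)\,\mathbb I\{l=i\}$ | $2\rho_l(x_s(z_l))/\delta$ |

All other entries of $\phi_{i,s}$ are zero. The first row makes up the first block, and the other rows make up $\mathcal K$. A pattern with $d_s=0$ uses just one first-block entry. The identity in (8) holds by construction, and the $\mathcal K$-part of $\phi_{i,s}(x)$ has $\ell_1$ norm at most $\delta$.

Let $\tau_k$ be the resulting strict bound on $|\theta_k|$. Since $\omega_j\ge\delta a_j/(4\Gamma)$, we can choose $j_0$, independently of $n$, so that every $\tau_k\le1/2$ and every $h_s$ oscillates by at most $\delta$ on initial cubes.

*Part (ii).* Pattern $s$ contributes to $\sum_k\tau_k^2$ at most
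$$C+C\sum_{j_0<j\le J_n}2^{j(d-2\alpha)}\omega_j^{-2}+C\sum_{i\le n}i^{-2\alpha/d}.$$
This is bounded if $\alpha>d/2$. Otherwise the first sum is at most $C(\sum_{j\le J_n}2^{j(d-2\alpha)/3})^3$. The contribution is then $O(\log^3(en))$ for $\alpha=d/2$ and $O(n^{1-2\alpha/d})$ for $\alpha<d/2$. If $\alpha>d$, both $\sum_j2^{j(d-\alpha)}/a_j$ and $\sum_ii^{-\alpha/d}$ converge. This proves (ii).

*Parts (i) and (iii).* Define the compact convex set
$$\mathcal C=\Big\{c\in[\log\eta-\delta,\delta]^{k_0}:\ \sum_{s=1}^M\exp\big(c_{s,I(x_s(z))}\big)\le e^{-\delta}(1-r)\ \text{ for all }z\Big\}.$$
If $\|c-\theta'\|_\infty\le\delta$, the displayed sum is at most $e^{2\delta}(1-\pi_{\min}+M\eta)$, so $c\in\mathcal C$. This completes (8). The continuity assertion holds because, within a Hölder ball, uniform convergence implies uniform convergence of the derivatives of order at most $q$.

Given $w$, choose $c^*\in\mathcal C$ with $H(w')=\langle c^*,w'\rangle$. For every $\phi'$ we have $H(w')-H(w'-\phi')\le\langle c^*,\phi'\rangle$. The same $c^*$ serves for all patterns, and so
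$$\sum_{s=1}^Mt(w,\phi_{i,s}(x_s(z)))\le e^\delta\sum_{s=1}^M\exp\big(c^*_{s,I(x_s(z))}\big)\le1-r.\qquad\square$$

PROOF OF LEMMA 2.

Write $\pi_s$ for the pattern probabilities at $z_i$, and let $f$ be bounded and measurable. Each $\phi_s$ changes finitely many entries. A change of variables, together with (2) and (8), gives
$$(\pi_s+\eta)\int f(w+\phi_s)\,\mu_\theta(dw)=\int ft_s\,d\mu_\theta,\tag{10}$$
$$\int f(w-\phi_s)t_s(w)\,\mu_\theta(dw)=(\pi_s+\eta)\int f\,d\mu_\theta.\tag{11}$$

Suppose that the record is complete. By (11), the subprobability law of the state after $k$ successive non-stopping moves is $\lambda^k\mu_\theta$, where
$$\lambda=\frac{\sum_{s\ge1}(\pi_s+\eta)}{1+M\eta}=1-\frac{\pi_0}{1+M\eta}.$$
Summing over $k\ge0$ gives the measure $(1+M\eta)\pi_0^{-1}\mu_\theta$. The record is complete with probability $\pi_0$, which cancels the unknown factor $\pi_0^{-1}$. Applying the stopping moves, we obtain
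$$\mathbb E[f(W_i);\zeta_i=1]=r\int f\,d\mu_\theta$$
and
$$\mathbb E[f(W_i);R_i=0]=\int ft_0\,d\mu_\theta+\eta\sum_{s\ge1}\int f(w+\phi_s)\,\mu_\theta(dw).\tag{12}$$

The incomplete records contribute $\sum_{s\ge1}\pi_s\int f(w+\phi_s)\,\mu_\theta(dw)$ to $\mathbb Ef(W_i)$. Adding this to (12) and using (10) gives
$$\mathbb Ef(W_i)=\sum_{s\ge0}\int ft_s\,d\mu_\theta=\int f\,d\mu_\theta.$$
Together with the formula for $\{\zeta_i=1\}$, this proves the lemma. □

PROOF OF LEMMA 3.

Let $\mathcal A$ consist of the functions $F(P,\pi)$ that are means of uniformly bounded outputs of procedures reading almost surely finitely many records. Independent runs show that $\mathcal A$ is an algebra containing the constants.

Suppose that $F\in\mathcal A$ and $a<\inf F\le\sup F<b$. An output bounded by $B$ yields a coin of bias $\frac12+F/(4B)$. The Keane–O'Brien theorem then yields a coin of bias $(F-a)/(b-a)$. Hence $F$ is the mean of an output with values in $\{a,b\}$.

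Next, $\mathcal A$ is closed under uniform limits. We use a randomized telescoping sum, as in Rhee and Glynn (2015). Suppose that $F_j\in\mathcal A$ and $\|F-F_j\|_\infty\le2^{-j}$. Then $F_j-F_{j-1}$ is the mean of an output with values $\pm4\cdot2^{-j}$. Choose $j\ge1$ with probability $2^{-j}$ and multiply that output by $2^j$. The result is bounded by 4 and has mean $F-F_0$.

We now show that $\pi_s(x)\in\mathcal A$. Fix $\epsilon>0$ and a dyadic cube $I\ni x$ on which every admissible $\pi_s$ oscillates by at most $\epsilon$. Put
$$a=\mathbb P\{x_s(Z)\in I\}>0,\qquad b=\mathbb P\{R=s,\ x_s(Z)\in I\},$$
so that $|b/a-\pi_s(x)|\le\epsilon$.

Run the rule of Theorem 2(ii). Estimate $a$ by $a_n=(nr)^{-1}\sum_{i\le n}\zeta_i\mathbb I\{x_s(Z_i)\in I\}$, and $b$ by its empirical frequency $b_n$. By Hoeffding's inequality and (3), there are positive $u_n\to0$, not depending on $(P,\pi)$, such that with probability at least $1-\epsilon$ both errors are at most $u_n$ for all $n$.

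Stop when $u_n\le\epsilon a_n$, and return $\min(1,b_n/a_n)$. This happens in finite time, since $a_n\to a$ almost surely. On the good event, $|b_n/a_n-b/a|\le2\epsilon$. The mean output is therefore within $4\epsilon$ of $\pi_s(x)$, uniformly in $(P,\pi)$. Thus $\pi_s(x)\in\mathcal A$.

The class $\mathcal P$ is compact in the sup norm, and point evaluations separate its members. By the Stone–Weierstrass theorem, $\mathcal A$ contains $C(\mathcal P)$. Since $0<\min f\le\max f<1$, the output for $f$ can be taken in $\{0,1\}$. For measurability in $f$, take the approximants from a fixed countable dense subset of $C(\mathcal P)$ and use rational bounds and interval endpoints. Only countably many basic procedures are then involved. □

PROOF OF LEMMA 4.

Let $G$ be an upper bound for $e^{g(x)}$ over $g\in\mathcal B_0$ and all $x$. Divide $[0,1]^d$ into $N$ equal cubes, with $N$ the least $d$th power that is at least $2n(1+G)^2$. The *core* of a cube is the concentric cube of half its side.

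Let $b_k$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside cube $k$ and equal to one on its core. For $\sigma\in\{0,1\}^N$ put $g_\sigma=h+\gamma\sum_k\sigma_kb_k$. Here $\gamma=c'N^{-\beta}\le1$, with $c'$ so small that all $g_\sigma$ lie in $\mathcal B$.

Given $m$ output points, call a cube *marked* if it contains the $X$-component of exactly one of them, and that component lies in its core. Put $u_0=G/(1+G)$ and $u_1=(1+u_0)/2$. We need three facts.

(F1) *If core $k$ contains an observed complete case, changing $\sigma_k$ from 0 to 1 multiplies the likelihood of the $n$ records by at least $e^{\gamma u_1}$.*

Complete and incomplete records have densities $e^g/c_g$ and $1/c_g$. The product of the numerators grows by a factor of at least $e^\gamma$. The constant $c_g\ge1$ increases by at most $\gamma G/N$. The likelihood ratio is therefore at least $\exp\{\gamma(1-nG/N)\}\ge e^{\gamma u_1}$.

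(F2) *If cube $k$ is marked, the same change multiplies the density of $P_{g_\sigma}^m$ by at most $e^{\gamma u_0}$.*

Only one numerator changes, the derivative of $\log(1+e^y)$ is at most $u_0$ on the relevant range, and $c_g$ increases.

(F3) *Put $c_0=2^{-d}/(1+G)$ and $\ell=\lceil c_0m/4\rceil$. Under $P_g^m$, fewer than $\ell$ cubes are marked with probability at most $e^{-c_0^2m/32}$.*

The density of $X$ lies between $(1+G)^{-1}$ and $1+G$. Each point is therefore in a core, and alone in its cube, with probability at least $c_0/2$. Moving one point changes the number of marked cubes by at most two. The bounded differences inequality gives the claim.

*Part (i).* Give $\sigma$ the uniform prior, and put $p_j=e^{\gamma u_j}/(1+e^{\gamma u_j})$ for $j=0,1$. Then $p_1-p_0\ge c\gamma$. Let $A$ be the event that at least $\ell$ cubes are marked and that the sum of $\sigma_k$ over the first $\ell$ of them is at most $\ell(p_0+p_1)/2$.

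For a selection, condition on the records and the randomization. Every marked core contains an observed complete case. By (F1), each corresponding $\sigma_k$ equals one with probability at least $p_1$, even given all other entries of $\sigma$. The sum therefore stochastically dominates a Binomial$(\ell,p_1)$ variable. By Hoeffding's inequality, $A$ has probability at most $e^{-\ell(p_1-p_0)^2/2}$.

If the output is instead drawn from $P_{g_\sigma}^m$, condition on that output. By (F2), the sum is stochastically dominated by a Binomial$(\ell,p_0)$ variable. With (F3), the probability of $A$ is at least
$$1-e^{-c_0^2m/32}-e^{-\ell(p_1-p_0)^2/2}.$$
The difference of the two probabilities is at most the prior mean of the total variation distance. Since $\ell\gamma^2\ge cmn^{-2\beta}$, the first assertion follows.

For an arbitrary procedure, also draw independent uniform values $v_1,\dots,v_N\in[0,1]^{D-d}$ as part of the prior. Let $V=v_k$ when $X$ is in core $k$, and $V=0$ elsewhere. Require in addition that the point in a marked cube $k$ have $V=v_k$. Under the target law this holds automatically.

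If core $k$ contains no observed complete case, then $v_k$ is independent of the records, and the procedure reproduces it with probability zero. So again every marked core almost surely contains an observed complete case. Conditioning also on $(v_k)$, the preceding argument gives the bound on $\Delta(n,m)$.

*Part (ii).* For a set $S$ of cubes, put $g_S=h+\gamma\sum_{k\in S}b_k$. Let $E_S$ be the set of outputs whose marked cubes are exactly those in $S$. By (F1), the hypothesis and (F2), in that order,
$$e^{\gamma u_1|S|}\,\mathbb P_h\{\text{output}\in E_S\}\le\mathbb P_{g_S}\{\text{output}\in E_S\}\le P_{g_S}^m(E_S)\le e^{\gamma u_0|S|}P_h^m(E_S).$$
Divide by $e^{\gamma u_1|S|}$, sum over $S$ and use (F3). The success probability is at most $e^{-\gamma(u_1-u_0)\ell}+e^{-c_0^2m/32}$, as required. □
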